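# On the Exact Rate of Distributed Mirror Descent: Convergence Analysis Using a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Fazlyab and Shahrampour proved that distributed mirror descent (MD) with integral feedback converges exponentially whenever two linear matrix inequalities (LMIs) are feasible. They asked for an analytical rate and for a treatment of general norms. We answer both questions. For smooth and strongly convex problems, we scale the distance generating function (DGF) to be less curved than the local objectives. We then obtain the exact worst-case rate in closed form, for symmetric nonnegative mixing matrices and an explicit range of step-sizes, together with the exact stability threshold. The result covers all condition numbers, whereas the LMIs are infeasible once both condition numbers reach 6. We next drop smoothness and strong convexity of the DGF. Under relative smoothness and relative strong convexity alone, the same algorithm needs $O(\kappa\tau\log(1/\varepsilon))$ iterations, where $\kappa$ is the relative condition number and $\tau$ is the mixing time of a possibly directed and time-varying network. This order is attained.

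## I. Introduction

In distributed optimization, $n$ agents exchange messages along the edges of a graph in order to solve
$$\min_x\Big\{f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where only agent $i$ knows $f_i$. Mirror descent adapts a gradient method to the geometry of (1) through a DGF $\phi$ with convex conjugate $\phi^*$. Sun, Fazlyab and Shahrampour [1] proposed the following distributed version with a constant step-size $\eta>0$:
$$\begin{aligned}
z_i^{(k+1)}&=\sum_jW_{ij}z_j^{(k)}-\eta\big(\nabla f_i(x_i^{(k)})+y_i^{(k)}\big),\\
y_i^{(k+1)}&=y_i^{(k)}+z_i^{(k)}-\sum_jW_{ij}z_j^{(k)},\\
x_i^{(k)}&=\nabla\phi^*(z_i^{(k)}),\qquad y_i^{(0)}=0.
\end{aligned}\tag{2}$$
In their notation, $\eta=\eta_1$ and $W=I-\eta_2\mathcal L$, where $\mathcal L$ is the graph Laplacian.

Their main result [1, Theorem 8] assumes that $\phi$ and all $f_i$ are smooth and strongly convex in the Euclidean norm. It states that (2) converges at rate $\rho$ if two LMIs involving $\rho$ are feasible. Feasibility must be checked numerically, and the rate need not be sharp.

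In this paper, we replace the quadratic Lyapunov function of [1] by a duality gap. This gives two improvements.

1. **The exact rate.** In the setting of [1], Theorem 2 shows that one quadratic problem is the worst case and gives its rate in closed form. No certificate can improve this rate, and the LMIs of [1] can fail to certify any rate at all (Proposition 3).
2. **General geometries.** Theorem 6 gives an explicit exponential rate for every Legendre DGF whose conjugate is finite everywhere. It involves no norm, so it covers all primal-dual norm pairs (Corollary 7). On complete graphs we also find the exact rate for this larger class (Proposition 9).

Both theorems take $W$ to be nonnegative and require $\phi$ to be multiplied by a sufficiently small constant, which amounts to tuning the gain of the integrator $y$. Theorem 2 is false without this scaling (Proposition 4). For any other scaling, exponential convergence still holds with a smaller explicit step-size (Proposition 8). We do not determine which scaling is fastest.

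### A. Related Literature

*1) Distributed Optimization:* Integral feedback for MD was studied in continuous time in [2], [3], with a local exponential rate in [3]. Related stochastic dynamics appear in [4]. Liu et al. [5] obtained a linear rate for a dual averaging method under Lipschitz smoothness and strong convexity, with quadratic dependence on the spectral gap. Qiu et al. [6] treated relatively smooth nonconvex problems and proved an $O(1/k)$ rate for gradient tracking under a uniform continuity condition on $\nabla^2\phi$. For quadratic $\phi$, (2) is a variant of EXTRA [7], which under a different scaling has complexity additive in the condition number and the inverse spectral gap [8].

Relative smoothness and relative strong convexity were developed for centralized MD in [9], [10]. We know of no earlier exponential rate for (2) under these two conditions alone.

*2) Quadratic Constraints and Duality:* The LMIs of [1] follow the approach of [11]. Li et al. [12] sharpened them for centralized MD using Popov and Zames–Falb multipliers. Tian et al. [13] studied exact worst-case rates of Euclidean gradient tracking.

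Our Lyapunov function builds on the known idea of splitting off a regularizer and reading a gradient method as a method for the Fenchel dual. See Bach [14] and, for Euclidean decentralized problems, Hendrikx et al. [15]. The counterexample in Proposition 4 uses convex interpolation [16] on a roots-of-unity cycle, as in [17]. We measure disagreement by a $\Phi$-entropy [18].

## II. Preliminaries

### A. Notations

Let $J=\frac1n\mathbf 1\mathbf 1^\top$. For a stacked vector $z=(z_1,\dots,z_n)$ with blocks in $\mathbb R^d$, we write $\bar z$ for the average block and $Wz$ for $(W\otimes I_d)z$. Doubly stochastic matrices are understood to be nonnegative. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\lambda\triangleq\|W-J\|$. When $k$ is fixed we omit it and mark the next iterate by $+$.

The Bregman divergence is $\mathcal D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$. A function $\phi$ is $\mu_\phi$-strongly convex and $L_\phi$-smooth if
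$$\tfrac{\mu_\phi}2\|x-x'\|^2\le\mathcal D_\phi(x,x')\le\tfrac{L_\phi}2\|x-x'\|^2\qquad\text{for all }x,x'\in\mathbb R^d.$$
We then set $\kappa_\phi=L_\phi/\mu_\phi$. The constants $\mu_f,L_f,\kappa_f$ of the local objectives are defined in the same way.

**Assumption 1.** The DGF $\phi$ is a Legendre function [19, Section 26], and $\phi^*$ is finite on $\mathbb R^d$.

Thus $\nabla\phi^*$ maps $\mathbb R^d$ onto $\mathcal X\triangleq\operatorname{int}\operatorname{dom}\phi$ and inverts $\nabla\phi$, so (2) is always well defined. Examples include the negative entropy, $\|x\|_p^p$ for $p>1$, and every strongly convex Legendre function.

**Assumption 2.** Each $f_i$ is differentiable on $\mathcal X$, and $\mu\mathcal D_\phi\le\mathcal D_{f_i}\le L\mathcal D_\phi$ on $\mathcal X\times\mathcal X$, where $0<\mu\le L$. We set $\kappa=L/\mu$.

The hypotheses of [1] imply both assumptions, with $\mu=\mu_f/L_\phi$ and $L=L_f/\mu_\phi$.

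Problem (1) has a unique solution $x_\star\in\mathcal X$, whose value we denote by $f^\star$. Indeed, $\mu\phi+\operatorname{cl}(f-\mu\phi)$ is closed and coercive. By the sum rule, $\partial\phi$ is nonempty at any minimizer, which therefore lies in $\mathcal X$, where $f$ is strictly convex.

### B. A Duality Gap for Distributed Mirror Descent

Replacing $\phi$ by $c\phi$ divides $\mu$ and $L$ by $c$ and preserves $\kappa$. Hence we can always arrange $\mu>1$, for example $\mu=2$ and $L=2\kappa$. Define
$$g_i=f_i-\phi,\qquad v_i=\nabla g_i(x_i),\qquad q_i=-(y_i+z_i),\qquad p_i=q_i-v_i.$$
Since $\nabla f_i(x_i)+y_i=-p_i$, the algorithm (2) becomes
$$z^+=Wz+\eta p,\qquad q^+=(1-\eta)q+\eta v.\tag{3}$$
The columns of $W$ sum to one, so $\sum_iy_i=0$ and $\sum_i(z_i+q_i)=0$ at every iteration.

When $\mu>1$, the function $g_i$ is convex and dominates $(\mu-1)\phi$ plus an affine function. Its conjugate $g_i^*$, taken over $\mathcal X$, is then finite everywhere. Our Lyapunov function is
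$$E\triangleq nf^\star+\sum_i\big(\phi^*(z_i)+g_i^*(q_i)\big).$$
We also use the Fenchel gaps $m_i(\xi)\triangleq g_i(\xi)+g_i^*(q_i)-\langle q_i,\xi\rangle\ge0$.

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\mu>1$. For every $\xi\in\mathcal X$,*
$$m_i(\xi)=\mathcal D_{g_i}(\xi,x_i)+g_i^*(q_i)-g_i^*(v_i)-\langle p_i,\xi\rangle,\tag{4}$$
$$\sum_i\mathcal D_\phi(x_\star,x_i)\le E\le\sum_i\big(\mathcal D_\phi(\xi,x_i)+m_i(\xi)\big).\tag{5}$$

*Proof.* Fenchel's equality gives $\mathcal D_{g_i}(\xi,x_i)=g_i(\xi)+g_i^*(v_i)-\langle v_i,\xi\rangle$, which is (4). Likewise, $\mathcal D_\phi(\xi,x_i)=\phi(\xi)+\phi^*(z_i)-\langle z_i,\xi\rangle$. Since $\sum_i(z_i+q_i)=0$, the right side of (5) equals $E+n(f(\xi)-f^\star)$. This proves the upper bound. Taking $\xi=x_\star$ proves the lower bound. ∎

## III. Convergence Analysis for Smooth and Strongly Convex Problems

### A. The Exact Rate

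In this section, $n\ge2$ and $W$ is symmetric and doubly stochastic, with eigenvalues $1=\omega_1>\omega_2\ge\dots\ge\omega_n$. For $W=I-\eta_2\mathcal L$, this means that the graph is connected and $\eta_2>0$ is at most the inverse of the maximum degree.

For $L>1$, put $\ell=L-1$ and
$$T(\omega)=\begin{bmatrix}\omega-\eta\ell&\eta\sqrt\ell\\ \eta\sqrt\ell&1-\eta\end{bmatrix}.$$
This matrix has the two distinct eigenvalues
$$\zeta_\pm(\omega)=\frac{1+\omega-\eta L\pm\sqrt{(1-\omega+\eta L)^2-4\eta(1-\omega)}}2.$$
Both are nondecreasing in $\omega$, because $T(\omega)$ is. With $s=1-\omega>0$, the number $1-\zeta_+(\omega)$ is the smaller root of $\Pi(t)=t^2-(s+\eta L)t+\eta s$. The equation $\Pi(t)=0$ and the inequalities $\Pi(\eta)<0$ and $\Pi(s/L)<0$ give
$$\frac{\eta s}{s+\eta L}\le1-\zeta_+(\omega)<\min\Big\{\eta,\frac sL\Big\}.\tag{6}$$

**Theorem 2.** *Let $\phi$ be $\mu_\phi$-strongly convex and $L_\phi$-smooth, and let each $f_i$ be $\mu_f$-strongly convex and $L_f$-smooth, with $\mu_f>L_\phi$. Set*
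$$L=\frac{L_f}{\mu_\phi},\qquad\gamma=\max\{\zeta_+(\omega_2),-\zeta_-(\omega_n)\},\qquad\bar\eta=\frac{2(1+\omega_n)}{2L-1+\omega_n}.$$

*(i) We have $\gamma<1$ if and only if $\eta<\bar\eta$.*

*(ii) If $\eta<\bar\eta$ and $\eta\le1$, then $E^{(k+1)}\le\rho E^{(k)}$ with $\rho=\max\{\gamma^2,1-\eta\}$. Consequently,*
$$\sum_i\|x_i^{(k)}-x_\star\|^2\le\frac{2E^{(0)}}{\mu_\phi}\rho^k.$$
*Here $\rho\le\gamma$, and $\rho=\gamma^2$ whenever $\eta\ge2(1-\omega_2)/(2L-1)$.*

*(iii) For every $\eta>0$, some instance with these constants satisfies*
$$\limsup_{k\to\infty}\Big(\sum_i\|x_i^{(k)}-x_\star\|^2\Big)^{1/k}=\gamma^2.$$
*If $\eta\ge\bar\eta$, its iterates do not converge to $x_\star$.*

If $L\ge2$, then $\bar\eta\le1$, so (2) converges on every instance if and only if $\eta<\bar\eta$. Its worst-case rate is exactly $\gamma^2$ for
$$\frac{2(1-\omega_2)}{2L-1}\le\eta<\bar\eta.$$
For smaller step-sizes, the exponent in (ii) is within a factor of two of the true one.

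*Proof.* (i) By (6), $\zeta_+(\omega_2)<1$. Moreover, $\zeta_-(\omega_n)>-1$ if and only if $I+T(\omega_n)\succ0$. This matrix has lower right entry $2-\eta$ and determinant $2(1+\omega_n)-\eta(2L-1+\omega_n)$. Since $\bar\eta<2$, it is positive definite exactly when $\eta<\bar\eta$.

(ii) The substitution $x\mapsto\sqrt{\mu_\phi}\,x$, $(z,y)\mapsto(z,y)/\sqrt{\mu_\phi}$ preserves (2) and $E$, so we may take $\mu_\phi=1$ and $L_f=L$. Then $g_i$ is convex and $\ell$-smooth, and $g_i^*$ is $1/\ell$-strongly convex. As $x_i\in\partial g_i^*(v_i)$, the quantity
$$\Delta\triangleq\sum_i\big(g_i^*(q_i)-g_i^*(v_i)\big)-\langle p,x\rangle-\frac{\|p\|^2}{2\ell}$$
is nonnegative. We compare one step of (2) with one step of a linear system. Define
$$r=\frac{\ell x+p}{\sqrt\ell},\qquad e=\begin{bmatrix}x\\r\end{bmatrix},\qquad\mathbf T=\begin{bmatrix}W-\eta\ell I&\eta\sqrt\ell I\\ \eta\sqrt\ell I&(1-\eta)I\end{bmatrix}.$$
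Then $\mathbf Te=(Wx+\eta p,\ r-\eta p/\sqrt\ell)$.

*Decrease of the gap.* Strong convexity of $\phi$ gives
$$\langle z_j,\xi\rangle-\phi(\xi)\le\phi^*(z_j)-\tfrac12\|\xi-x_j\|^2.$$
Average over $j$ with the weights $W_{ij}\ge0$, add $\eta\langle p_i,\xi\rangle$, and maximize over $\xi$. By (3),
$$\phi^*(z_i^+)\le\sum_jW_{ij}\big(\phi^*(z_j)-\tfrac12\|x_j\|^2\big)+\tfrac12\|(Wx)_i+\eta p_i\|^2.\tag{7}$$
Since $\eta\le1$, strong convexity of $g_i^*$ gives
$$\begin{aligned}
\sum_i\big(g_i^*(q_i^+)-g_i^*(q_i)\big)
&\le-\eta\sum_i\big(g_i^*(q_i)-g_i^*(v_i)\big)-\frac{\eta(1-\eta)}{2\ell}\|p\|^2\\
&=-\eta\Delta-\eta\langle p,x\rangle-\frac{2\eta-\eta^2}{2\ell}\|p\|^2\\
&=-\eta\Delta+\tfrac12\|r-\eta p/\sqrt\ell\|^2-\tfrac12\|r\|^2.
\end{aligned}$$
Adding the sum of (7) over $i$, we obtain
$$E^+\le E-\eta\Delta-\tfrac12\big(\|e\|^2-\|\mathbf Te\|^2\big).\tag{8}$$

*Size of the gap.* Insert (4) into (5) and use $\mathcal D_\phi+\mathcal D_{g_i}=\mathcal D_{f_i}$. For every $\xi$,
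$$\begin{aligned}
E&\le\Delta+\sum_i\Big(\frac L2\|x_i-\xi\|^2+\langle p_i,x_i-\xi\rangle+\frac{\|p_i\|^2}{2\ell}\Big)\\
&=\Delta+\frac12\sum_i\big(\|x_i-\xi\|^2+\|r_i-\sqrt\ell\,\xi\|^2\big).
\end{aligned}$$
Let $F=\{(\mathbf1\otimes\xi,\sqrt\ell\,\mathbf1\otimes\xi):\xi\in\mathbb R^d\}$. Minimizing over $\xi$ gives
$$E\le\Delta+\tfrac12\operatorname{dist}(e,F)^2.\tag{9}$$

*The spectrum.* In an eigenbasis of $W$, the symmetric matrix $\mathbf T$ splits into the blocks $T(\omega_j)$. It fixes $F$ pointwise. Its eigenvalues on $F^\perp$ are $\zeta_\pm(\omega_j)$ for $j\ge2$, together with $\zeta_-(1)=1-\eta L$. By monotonicity and $1-\eta L<1-\eta<\zeta_+(\omega_2)$, all of them lie in $[\zeta_-(\omega_n),\zeta_+(\omega_2)]$. Hence
$$\|e\|^2-\|\mathbf Te\|^2\ge(1-\gamma^2)\operatorname{dist}(e,F)^2.$$
Together with (8) and (9), this yields $E^+\le E-\min\{\eta,1-\gamma^2\}E=\rho E$. The bound on the iterates follows from (5).

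By (6), $1-\eta<\gamma$, so $\rho\le\gamma$. If $\eta\ge2s/(2L-1)$ with $s=1-\omega_2$, then
$$\Pi(\eta/2)=\tfrac\eta2\big(s-\eta(L-\tfrac12)\big)\le0.$$
Thus $\gamma\ge1-\eta/2$, and $\gamma^2\ge1-\eta$.

(iii) Choose $\omega\in\{\omega_2,\omega_n\}$ attaining $\gamma$, and an associated eigenvector $a\perp\mathbf1$. Take $d=1$, $\phi(x)=\mu_\phi x^2/2$, $f_i(x)=L\phi(x)+a_ix$ and $z^{(0)}=0$. Then $x_\star=0$ and $\nabla f_i(x_i)=Lz_i+a_i$. The vectors $z$ and $y+a$ remain multiples of $a$, and their coefficients evolve by the matrix
$$\begin{bmatrix}\omega-\eta L&-\eta\\1-\omega&1\end{bmatrix},$$
whose eigenvalues are $\zeta_\pm(\omega)$. Since $z^{(1)}=-\eta a$,
$$z^{(k)}=-\eta\,\frac{\zeta_+(\omega)^k-\zeta_-(\omega)^k}{\zeta_+(\omega)-\zeta_-(\omega)}\,a.\tag{10}$$
Both claims follow. ∎

For example, scale $\phi$ so that $\mu_f=2L_\phi$, let $W\succeq0$, and take $\eta=1/(2L)$. Then $\lambda=\omega_2$ and $\zeta_-(\omega_n)\ge\omega_n-\eta L\ge-\frac12$, so (6) gives $\rho\le1-(1-\lambda)/(3L)$. By (6) and (iii), no step-size achieves a rate below $(1-(1-\lambda)/L)^2$. With this scaling, the iteration complexity is therefore
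$$\Theta\Big(\frac{\kappa_f\kappa_\phi}{1-\lambda}\log\frac1\varepsilon\Big).$$

### B. Comparison with the LMI Certificate

A feasible point of the LMIs in [1] bounds the rate of the instance (10). The rate it certifies is therefore at least $\gamma^2$. For many problems, however, there is no feasible point.

**Proposition 3.** *Suppose that*
$$\Big(\frac{\kappa_f-1}{\kappa_f+1}\Big)^2+\Big(\frac{\kappa_\phi-1}{\kappa_\phi+1}\Big)^2\ge1,$$
*as is the case when $\kappa_f,\kappa_\phi\ge6$. Then the LMIs of [1, Theorem 8] are infeasible for every $\rho<1$, every step-size, every network and every scaling of $\phi$.*

The formula for $\gamma$ involves neither $\mu_f$ nor $L_\phi$. Nevertheless, the hypothesis $\mu_f>L_\phi$ cannot be dropped.

**Proposition 4.** *Let $n=5$, $W=J$, $\eta=1$, $\mu_\phi=1$ and $L_f=5/4$, so that $\eta<\bar\eta=4/3$. For some $\mu_f>0$ and $L_\phi<\infty$, there is an instance with these constants on which (2) has an orbit of period six.*

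Both propositions are proved in the Appendix.

## IV. Convergence Analysis for General Distance Generating Functions

We now use only Assumptions 1 and 2. The matrix in (2) may be a different doubly stochastic matrix $W_k$ at each iteration, and it need not be symmetric.

### A. Mixing Time

We measure disagreement by
$$\operatorname{Ent}(z)=\sum_i\phi^*(z_i)-n\phi^*(\bar z).$$
By Jensen's inequality, $0\le\operatorname{Ent}(Pz)\le\operatorname{Ent}(z)$ for every doubly stochastic $P$.

**Definition 1 (Mixing time).** An integer $\tau\ge1$ is a mixing time if $\operatorname{Ent}(W_{k+\tau-1}\cdots W_kz)\le\frac12\operatorname{Ent}(z)$ for all $k$ and $z$.

The following lemma is proved in the Appendix.

**Lemma 5.** *If $W_{k+\tau-1}\cdots W_k\ge J/2$ entrywise for all $k$, then $\tau$ is a mixing time for every $\phi$. For a fixed $W$ with $\lambda<1$, one may take $\tau=\lceil\ln(2n)/(1-\lambda)\rceil$. If $\phi$ has condition number $\kappa_\phi$ with respect to any norm, then $n$ may be replaced by $\kappa_\phi$.*

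### B. Exponential Convergence

**Theorem 6.** *Let Assumptions 1 and 2 hold with $\mu>1$. Let the $W_k$ be doubly stochastic, with diagonal entries at least $w>0$ and mixing time $\tau$. For $0<\eta\le w/L$, define*
$$b=\frac{\eta(L-1)}w,\qquad\beta=\frac{(1-b)^\tau}2,\qquad\delta=\Big(\frac1\eta+\frac{L\tau}\beta\Big)^{-1}.$$
*Then, from any $z^{(0)}$, the iterates of (2) satisfy*
$$\sum_i\mathcal D_\phi(x_\star,x_i^{(k)})\le E^{(k)}\le\frac L{L-1}(1-\delta)^kE^{(0)}.$$
*The choice $\eta=w/(2L\tau)$ gives $\delta\ge w/(6L\tau)$.*

*Proof.* We track the gap that would remain after extra averaging. For a doubly stochastic $P$, let
$$E(P)=nf^\star+\sum_ig_i^*(q_i)+\sum_j\phi^*((Pz)_j).$$
Write $A=E(I)=E$ and $B=E(J)$. Then $E(P)=B+\operatorname{Ent}(Pz)$, so $B\le E(P)\le A$.

Put $h(z,\xi)=\langle z,\xi\rangle-\phi(\xi)$. This function is affine in $z$, its supremum over $\xi\in\mathcal X$ is $\phi^*(z)$, and $\mathcal D_\phi(\xi,x_i)=\phi^*(z_i)-h(z_i,\xi)$. Combining (3), convexity of $g_i^*$, identity (4) and $\mathcal D_{g_i}\le(L-1)\mathcal D_\phi$, we get
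$$g_i^*(q_i^+)+h(z_i^+,\xi)\le g_i^*(q_i)+h((Wz)_i,\xi)+\eta(L-1)\mathcal D_\phi(\xi,x_i)-\eta m_i(\xi).\tag{11}$$

*Progress in consensus.* Since $W_{ii}\ge w$,
$$\eta(L-1)\mathcal D_\phi(\xi,x_i)\le b\sum_lW_{il}\mathcal D_\phi(\xi,x_l)=b\sum_lW_{il}\phi^*(z_l)-b\,h((Wz)_i,\xi).$$
Insert this into (11) and discard $-\eta m_i(\xi)$. Multiply by $P_{ji}$, sum over $i$, take the supremum over $\xi$, and then sum over $j$. As $b<1$ and both $P$ and $PW$ are doubly stochastic,
$$E^+(P)\le(1-b)E(PW)+bA.\tag{12}$$
Taking $P=I$ shows that the sequence $A_k$ is nonincreasing. Applying (12) $\tau$ times then gives
$$A_{k+\tau}\le(1-b)^\tau E^{(k)}(W_{k+\tau-1}\cdots W_k)+\big(1-(1-b)^\tau\big)A_k.$$
By Definition 1, the gap on the right is at most $(A_k+B_k)/2$. Hence
$$A_{k+\tau}\le(1-\beta)A_k+\beta B_k.\tag{13}$$

*Progress in optimization.* Let $H(\xi)=nf^\star+\sum_ig_i^*(q_i)+nh(\bar z,\xi)$, so that $\sup H=B$. We have $\sum_i\mathcal D_\phi(\xi,x_i)=A-H(\xi)$, and therefore $\sum_im_i(\xi)\ge H(\xi)$ by (5). Summing (11) over $i$ gives
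$$H^+(\xi)\le H(\xi)+\eta(L-1)\big(A-H(\xi)\big)-\eta H(\xi).$$
Since $\eta L\le1$, taking suprema yields
$$B_{k+1}\le(1-\eta L)B_k+\eta(L-1)A_k.\tag{14}$$

*Solving the recursions.* Set $\rho=1-\delta$ and $\theta=1-\delta\tau/\beta$. The definition of $\delta$ reads $\eta L(1-\theta)=\eta-\delta$, so $\theta\ge1-1/L$. With $C=A_0/\theta$, we claim that
$$A_k\le C\rho^k,\qquad B_k\le\theta C\rho^k.$$
The second bound holds at $k=0$ because $B_0\le A_0$. The first holds for $k\le\tau$ because $A_k\le A_0$ and $\rho^\tau\ge1-\delta\tau\ge\theta$. The claim now follows by induction from (13), (14) and
$$1-\beta+\beta\theta=1-\delta\tau\le\rho^\tau,\qquad(1-\eta L)\theta+\eta(L-1)=\theta-\delta\le\theta\rho.$$
Together with (5), this proves the rate.

Finally, $\eta=w/(2L\tau)$ gives $b\le1/(2\tau)$ and $\beta\ge1/4$. Thus $1/\delta\le2L\tau/w+4L\tau\le6L\tau/w$. ∎

With $\mu=2$ and $w=1/2$, the complexity is $O(\kappa\tau\log(E^{(0)}/\varepsilon))$. The hidden constant depends on neither $\phi$ nor the dimension. This answers the question in [1] about general norms.

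**Corollary 7.** *Let $\phi$ and the $f_i$ be smooth and strongly convex with respect to an arbitrary norm, scaled so that $\mu_f=2L_\phi$. Let $W$ be fixed and doubly stochastic, with $W_{ii}\ge1/2$ and $\lambda<1$. With $\tau$ from Lemma 5 and $\eta=1/(8\kappa_f\kappa_\phi\tau)$, algorithm (2) reaches $\sum_i\mathcal D_\phi(x_\star,x_i)\le\varepsilon$ within*
$$O\Big(\frac{\kappa_f\kappa_\phi\,\log(2\min\{n,\kappa_\phi\})}{1-\lambda}\,\log\frac{2E^{(0)}}\varepsilon\Big)$$
*iterations.*

*Proof.* Assumption 2 holds with $\mu=2$ and $L=2\kappa_f\kappa_\phi$. Apply Lemma 5 and Theorem 6. ∎

At the price of a smaller step-size, we can remove both the scaling and the sign condition on $W$.

**Proposition 8.** *Let Assumptions 1 and 2 hold with any $\mu>0$. Let $W$ be a fixed real matrix with unit row and column sums and $\lambda<1$. If*
$$0<\eta\le\frac{1-\lambda}{19\sqrt n\,\kappa^2(L+1)},$$
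*then, for every initial point, there is a finite $C$ such that*
$$\mathcal D_\phi(x_\star,x_i^{(k)})\le C\big(1-\tfrac\eta2\min\{\mu,1\}\big)^k\qquad\text{for all }i,k.$$

In particular, every instance considered in [1] with $\lambda<1$ converges exponentially for small step-sizes, whether or not the LMIs are feasible.

### C. Tightness of the Results

**Proposition 9.** *Let $1<\mu\le L$, $n\ge2$ and $W=\lambda I+(1-\lambda)J$ with $0<\lambda<1$.*

*(i) If $\eta\le\lambda/L$, every instance satisfying Assumptions 1 and 2 has $E^{(k)}\le C\zeta_+(\lambda)^kE^{(0)}$, where $C$ depends only on $\eta$, $L$ and $\lambda$.*

*(ii) For every $\eta>0$ and $t>1$, some such instance has*
$$\limsup_{k\to\infty}\Big(\sum_i\mathcal D_\phi(x_\star,x_i^{(k)})\Big)^{1/k}\ge\zeta_+(\lambda)^t.$$

For $\eta\le\lambda/L$, the worst-case rate over all DGFs on these networks is thus exactly $\zeta_+(\lambda)$.

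Now choose $\lambda=2^{-1/\tau}$. Then $W_{ii}\ge1/2$ and $W^\tau=(I+J)/2$, so $\tau$ is a mixing time. By (6), $\zeta_+(\lambda)>1-1/(L\tau)$ for every $\eta$. Hence no step-size improves the order $L\tau$ in Theorem 6.

Propositions 8 and 9 are proved in the Appendix.

## V. Conclusion

We analyzed the distributed MD algorithm of [1] through a duality gap. For smooth and strongly convex problems with a suitably scaled DGF, this gives the exact stability threshold and, above an explicit step-size, the exact worst-case rate. For general DGFs, it gives a complexity of order $\kappa\tau\log(1/\varepsilon)$, which is tight for this scaling. Three questions remain: the exact rate for the smallest step-sizes, the best scaling of the DGF, and whether the logarithmic factor in Lemma 5 is needed in the asymptotic rate on a fixed graph.

## References

[1] Y. Sun, M. Fazlyab and S. Shahrampour, "On centralized and distributed mirror descent: Convergence analysis using quadratic constraints," arXiv:2105.14385.

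[2] Y. Sun and S. Shahrampour, "Distributed mirror descent with integral feedback: Asymptotic convergence analysis of continuous-time dynamics," arXiv:2009.06747.

[3] Y. Sun and S. Shahrampour, "Linear convergence of distributed mirror descent with integral feedback for strongly convex problems," arXiv:2011.12233.

[4] A. Borovykh, N. Kantas, P. Parpas and G. A. Pavliotis, "Stochastic mirror descent for convex optimization with consensus constraints," arXiv:2201.08642.

[5] C. Liu, Z. Zhou, J. Pei, Y. Zhang and Y. Shi, "Decentralized composite optimization in stochastic networks: A dual averaging approach with linear convergence," arXiv:2106.14075.

[6] J. Qiu, Z. Zeng, L. Mei and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838.

[7] W. Shi, Q. Ling, G. Wu and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

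[8] H. Li and Z. Lin, "Revisiting EXTRA for smooth distributed optimization," arXiv:2002.10110.

[9] H. H. Bauschke, J. Bolte and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, 2017.

[10] H. Lu, R. M. Freund and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, 2018.

[11] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[12] M. Li, K. Laib, T. Hatanaka and I. Lestas, "Convergence rate bounds for the mirror descent method: IQCs, Popov criterion and Bregman divergence," arXiv:2304.03886.

[13] Q. Tian, L. Chai and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601.

[14] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM J. Optim.*, 2015.

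[15] H. Hendrikx, F. Bach and L. Massoulié, "Dual-free stochastic decentralized optimization with variance reduction," *NeurIPS*, 2020.

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[17] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[18] D. Chafaï, "Entropies, convexity, and functional inequalities," *J. Math. Kyoto Univ.*, 2004.

[19] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

### A. Proof of Lemma 5

The first claim is Doeblin's argument. If a doubly stochastic $P$ satisfies $P\ge J/2$, then $P=(J+P')/2$ with $P'$ doubly stochastic. Convexity gives $\operatorname{Ent}(Pz)\le\frac12\operatorname{Ent}(P'z)\le\frac12\operatorname{Ent}(z)$.

For fixed $W$, each entry of $W^\tau-J=(W-J)^\tau$ has modulus at most $\lambda^\tau\le e^{-(1-\lambda)\tau}$. For the stated $\tau$, this is at most $1/(2n)$.

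For the last claim, let $\|\cdot\|_*$ be the dual norm. By conjugacy,
$$\frac{\|z-z'\|_*^2}{2L_\phi}\le\mathcal D_{\phi^*}(z,z')\le\frac{\|z-z'\|_*^2}{2\mu_\phi}.$$
By Alexandrov's theorem, $\phi^*$ has a second-order expansion at some point. Its quadratic term $Q$ obeys the same two bounds, so
$$\kappa_\phi^{-1}Q(z-z')\le\mathcal D_{\phi^*}(z,z')\le\kappa_\phi Q(z-z').$$
Now $\operatorname{Ent}(z)=\sum_i\mathcal D_{\phi^*}(z_i,\bar z)$, and applying $W$ multiplies $\sum_iQ(z_i-\bar z)$ by at most $\lambda^2$. Hence $\operatorname{Ent}(W^\tau z)\le\kappa_\phi^2\lambda^{2\tau}\operatorname{Ent}(z)$, and $\lambda^\tau\le1/(2\kappa_\phi)$ suffices. ∎

### B. Proof of Proposition 3

Take the Kronecker product of the LMI with index $i=2$ in [1, Theorem 8] with $I_2$. Evaluate it at $(z,y,x,u,v)=(z,0,x,u,0)$, where $z,x,u\in\mathbb R^2$. In the notation of [1], the result is
$$P_{11}\big(\|z-\eta_1u\|^2-\rho\|z\|^2\big)+\sigma_fQ_f(x,u)+\sigma_\phi Q_\phi(x,z)+\sigma_\lambda\lambda^2\|z\|^2\le0.\tag{15}$$
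Here $P_{11}>0$, the multipliers are nonnegative,
$$Q_f(x,u)=\frac{\langle u-\mu_fx,\ L_fx-u\rangle}{\mu_f+L_f},$$
and $Q_\phi$ is defined likewise.

Fix a unit vector $x$. The set $\{u:Q_f(x,u)\ge0\}$ is the disc with diameter $[\mu_fx,L_fx]$. It contains a vector $u$ at angle $\arcsin\frac{\kappa_f-1}{\kappa_f+1}$ from $x$. Similarly, there is $z\ne0$ with $Q_\phi(x,z)\ge0$ at angle $\arcsin\frac{\kappa_\phi-1}{\kappa_\phi+1}$ on the other side of $x$.

By hypothesis, the two angles sum to a number in $[\pi/2,\pi)$. Thus $\langle z,u\rangle\le0$ and $\|z-\eta_1u\|\ge\|z\|$, which contradicts (15) for $\rho<1$. ∎

### C. Proof of Proposition 4

We use the following case of the interpolation theorem of [16]. Let $0\le m<M<\infty$. Finitely many pairs $(x_a,u_a)$ satisfy $u_a=\nabla\psi(x_a)$ and $\psi(x_a)=0$ for some $m$-strongly convex and $M$-smooth $\psi$ if, for all $a\ne a'$,
$$\langle u_a,x_a-x_{a'}\rangle\ge\frac m2\|x_a-x_{a'}\|^2+\frac{\|u_a-u_{a'}-m(x_a-x_{a'})\|^2}{2(M-m)}.\tag{16}$$

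Identify $\mathbb R^6$ with $\mathbb C^3$. Let $\chi=e^{\mathrm i\pi/3}$, $\alpha=e^{2\mathrm i\pi/5}$ and $R>0$. For agent $j$, define
$$\begin{aligned}
z_j^{(k)}&=\alpha^j\big(R\chi^k,\ \chi^{2k},\ \chi^{3k}\big),\\
x_j^{(k)}&=\alpha^j\big(\tfrac R2\chi^k,\ 6\chi^{2k},\ 6\chi^{3k}\big),\\
u_j^{(k)}&=\alpha^j\big(0,\ (1-\mathrm i/\sqrt3)\chi^{2k},\ \tfrac32\chi^{3k}\big).
\end{aligned}$$

*The recursion.* At $t=\chi,\chi^2,\chi^3$, the ratio $(t^2-t+1)/(1-t)$ equals $0$, $1-\mathrm i/\sqrt3$ and $3/2$, respectively. Hence
$$z^{(k+2)}-z^{(k+1)}+z^{(k)}=u^{(k)}-u^{(k+1)}.$$
Also, $Jz^{(k)}=0$. With $y^{(k)}=-z^{(k+1)}-u^{(k)}$, the first two equations of (2) therefore hold with $u_j^{(k)}$ in place of the gradients.

*The objectives.* For $l\not\equiv k\pmod6$,
$$\langle u_j^{(k)},x_j^{(k)}-x_j^{(l)}\rangle=6\operatorname{Re}\big[(1-\mathrm i/\sqrt3)(1-\chi^{2(k-l)})\big]+9\big(1-(-1)^{k-l}\big)\ge6.$$
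Indeed, the real part is $1$ or $2$ unless $k-l\equiv3\pmod 6$, in which case it is zero and the last term is $18$. Moreover, $\|u_j^{(k)}-u_j^{(l)}\|^2\le4+9=13$. So (16) holds strictly for $m=0$ and $M=5/4$, and hence for some $m=\mu_f>0$. This gives $f_j$ with $\nabla f_j(x_j^{(k)})=u_j^{(k)}$.

*The DGF.* The thirty numbers $\alpha^j\chi^k$ are the distinct thirtieth roots of unity. For two different pairs $(x,z)$ and $(x',z')$ on the orbit, the first coordinate contributes at least $\frac{R^2}4(1-\cos\frac\pi{15})$ to $\langle z,x-x'\rangle-\frac12\|x-x'\|^2$. The other coordinates do not depend on $R$, so this expression is positive for large $R$. Then (16) holds for $m=1$ and some large $M=L_\phi$, which gives $\phi$ with $\nabla\phi(x_j^{(k)})=z_j^{(k)}$. We fix $R$ before choosing $\mu_f$.

Finally, add $\langle y_j^{(0)},\cdot\rangle$ to $f_j$ and subtract $y_j^{(0)}$ from every $y_j^{(k)}$. This leaves $x^{(k)}$ and $z^{(k)}$ unchanged and enforces $y^{(0)}=0$. ∎

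### D. Proof of Proposition 8

Replace $\phi$ and $f_i$ by $\mathcal D_\phi(\cdot,x_\star)$ and $\mathcal D_{f_i}(\cdot,x_\star)$, replace $z_i$ by $z_i-\nabla\phi(x_\star)$ and $y_i$ by $y_i+\nabla f_i(x_\star)$, and translate $x_\star$ to $0$. This preserves the assumptions, the recursion (3) and the identity $\sum_iy_i=0$. We now have $\phi\ge0$, $\mu\phi\le f_i\le L\phi$ and $\phi^*(z_i)=\mathcal D_\phi(0,x_i)$.

Let $\rho=1-\frac\eta2\min\{\mu,1\}$ and $\Lambda=3\kappa(L+1)$. Let $C$ be the largest value of $\phi^*(\pm2\kappa\sqrt n\,a)$ over the vectors $a=z_i^{(0)}$ and $a=q_i^{(0)}$. For $\xi\in\mathcal X$, put $N_k=\phi(\xi)+C\rho^k$, so that $N_{k+1}\ge\rho N_k$.

Write $u_i=\nabla f_i(x_i)$. A hat denotes the inner product with $\xi$, and $c$ denotes the average of the $\hat z_i$. We prove by induction on $k$ that, for all $\xi$ and with $N=N_k$,
$$-(2\kappa-1)N\le c\le\Big(1-\frac1{2\kappa}\Big)N,\qquad\|\hat z-c\mathbf1\|\le\frac N{2\kappa},\qquad|\hat q_i|\le2\Lambda N.\tag{17}$$
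At $k=0$, Fenchel's inequality gives $|\hat z_i|,|\hat q_i|\le N_0/(2\kappa\sqrt n)$, which implies (17).

Assume (17) at time $k$. Then $-2\kappa N\le\hat z_i\le N$. The upper bound holds for every $\xi$, so $\phi^*(z_i)\le C\rho^k$, which is the asserted rate.

Put $N'=\phi(\xi)+\phi^*(z_i)\le N$. Then
$$\mathcal D_\phi(\xi,x_i)=N'-\hat z_i,\qquad\mathcal D_{f_i}(\xi,x_i)=f_i(\xi)+\mathcal D_{f_i}(0,x_i)-\hat u_i,$$
and $f_i(\xi)+\mathcal D_{f_i}(0,x_i)\in[\mu N',LN']$. Assumption 2 therefore gives
$$L\hat z_i-(L-\mu)N\le\hat u_i\le\mu\hat z_i+(L-\mu)N.$$
In particular, $|\hat v_i|=|\hat u_i-\hat z_i|\le\Lambda N$.

Since $c^+=c-\frac\eta n\sum_i\hat u_i$ and $\eta L\le1$,
$$\begin{aligned}
c^+&\le(1-\eta L)c+\eta(L-\mu)N\le\Big(1-\frac1{2\kappa}-\frac{\eta\mu}2\Big)N\le\Big(1-\frac1{2\kappa}\Big)\rho N,\\
c^+&\ge(1-\eta\mu)c-\eta(L-\mu)N\ge-(2\kappa-1-\eta\mu\kappa)N\ge-(2\kappa-1)\rho N.
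\end{aligned}$$
By (3) and the bound on $\eta$,
$$|\hat q_i^+|\le(2-\eta)\Lambda N\le2\Lambda\rho N,\qquad\|\hat z^+-c^+\mathbf1\|\le\Big(\frac\lambda{2\kappa}+3\eta\Lambda\sqrt n\Big)N\le\frac{\rho N}{2\kappa}.$$
As $\rho N_k\le N_{k+1}$, this proves (17) at time $k+1$. ∎

### E. Proof of Proposition 9

(i) For this $W$,
$$h((Wz)_i,\xi)\le\lambda\big(\phi^*(z_i)-\mathcal D_\phi(\xi,x_i)\big)+(1-\lambda)\phi^*(\bar z).$$
Insert this into (11) and use $\eta(L-1)\le\lambda$. Taking the supremum over $\xi$ and summing over $i$ gives $A^+\le\lambda A+(1-\lambda)B$. Together with (14), we have entrywise
$$\begin{bmatrix}A^+\\B^+\end{bmatrix}\le\begin{bmatrix}\lambda&1-\lambda\\ \eta(L-1)&1-\eta L\end{bmatrix}\begin{bmatrix}A\\B\end{bmatrix}.$$
This matrix is nonnegative and has the distinct eigenvalues $\zeta_\pm(\lambda)$. Its $k$th power is therefore $O(\zeta_+(\lambda)^k)$. The claim follows because $B_0\le A_0=E^{(0)}$.

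(ii) Take $d=1$, $\phi^*(z)=|z|^t/t$, $f_i(x)=L\phi(x)+a_ix$ with $0\ne a\perp\mathbf1$, and $z^{(0)}=0$. Again $x_\star=0$ and $\nabla f_i(x_i)=Lz_i+a_i$, so (10) holds with $\omega=\lambda$. The claim follows from $\mathcal D_\phi(x_\star,x_i)=|z_i|^t/t$. ∎
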